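\documentclass{article}

\usepackage[margin=1.2in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amsthm,amssymb,enumitem}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\DeclareMathOperator{\PR}{PR}
\DeclareMathOperator{\Cov}{Cov}

\title{Convexity under Performative Shift:\\ a Short Proof and a Correction}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
When a deployed classifier moves the data it is meant to classify, a convex
loss need not give a convex risk. The main theorem of Cyffers, Pydi, Atif and
Capp\'e states that convexity survives any positive semidefinite linear shift
of one class, for (a) the quadratic loss and (b) every convex non-increasing
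loss. We derive both cases from one identity: along any line in parameter
space, the margin of a sample is a concave polynomial of degree at most two.
Part (b) follows in one line, at full strength. Part (a) is false as stated,
and we give a counterexample with two Gaussian classes in dimension one. In
its place, a single coefficient computation gives a necessary and sufficient
condition for convexity, so that our proof covers every instance in which the
original statement is true. Finally, we show that no convex loss outside
class (b) gives a convex risk for all data distributions.
\end{abstract}

\section{Introduction}

A lender who publishes a scoring rule should expect applicants to adapt to
it. \citet{perdomo} describe such situations through the \emph{performative
risk}
\[
  \PR(\theta)=\E_\theta[\ell(Z;\theta)],
\]
in which the parameter $\theta$ determines both the prediction and the law of
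the observation $Z$ (see \citealp{survey}, for a survey). Because of this
double role, convexity of $\ell$ in $\theta$ does not pass to $\PR$, and
descent methods may stop at a poor local minimum.

One way to recover convexity is to rely on the curvature of the loss.
\citet{miller} do so for smooth and strongly convex losses, both for weak
shifts satisfying a dominance condition and for suitable location-scale
families. Another way is to rely on the direction of the shift.
\citet[Theorem~1]{dong} prove that the logistic and hinge losses remain convex
when negative examples respond so that their score is convex in $\theta$.
Their tool is the rule for composing a monotone convex function with a convex
one \citep[Theorem~5.1]{rockafellar}.

In this second line of work, \citet[Theorem~2]{cyffers} consider linear
classifiers and translate one class by $\Pi\theta$. They state that $\PR$ is
convex for every positive semidefinite $\Pi$ if the surrogate loss is (a)
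quadratic or (b) convex and non-increasing. For (b), they treat the two classes
separately and apply the composition rule. For (a), they compute the risk in
closed form and argue that the square of a convex quadratic polynomial is
convex. That step fails for polynomials such as $t^2-1$.

This note revisits their theorem and makes three contributions.

{\bf (i) One identity for both losses} We expand the signed margin along a
line and read both cases off this expansion. The proof needs no auxiliary
lemma, no closed form for the risk and no invertibility of $\Pi$. For (b)
alone the saving is small: the earlier proof is already short, and ours is the
inequality behind the composition rule, applied to both classes at once.

{\bf (ii) The correct statement for the quadratic loss} Part (a) cannot be
proved as published, since it is false. We replace it by an exact criterion.
The risk is here a quartic closely related to the double well potentials of
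\citet{xia}. For positive definite $\Pi$, our criterion agrees with the
sufficient condition in their Corollary~1(i), which they obtain from the
Hessian after a simultaneous diagonalization. Working along lines avoids that
reduction, and also gives necessity and the singular case.

{\bf (iii) Limits of the result} We show that an isotropic shift can destroy
convexity of the quadratic risk only by being too \emph{weak}, and that (b)
describes exactly the convex losses for which no condition on the data is
needed.

\section{Margin Model for Performative Classification}

In this section, we recall the model of \citet{cyffers} and express its risk
through one random variable. An observation consists of covariates
$X\in\R^d$ and a label $Y\in\{0,1\}$. The classifier is $x\mapsto x^T\theta$
with $\theta\in\R^d$, and its loss is $\Phi((2Y-1)X^T\theta)$ for a convex
function $\Phi:\R\to\R$. The quadratic loss is $\Phi(v)=(1-v)^2$.

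\begin{assumption}[Linear Shift of Class 0]\label{as:shift}
The probability $\rho$ of the label $1$ is the same for all $\theta$. There
are random vectors $U_0,U_1$ and a matrix $\Pi$ such that, when $\theta$ is
deployed, $X$ is distributed as $U_1$ given $Y=1$ and as $U_0+\Pi\theta$ given
$Y=0$.
\end{assumption}

\begin{assumption}[Direction of the Shift]\label{as:psd}
For all $h\in\R^d$, $h^T\Pi h\geq 0$.
\end{assumption}

Taking $Y$ independent of $(U_0,U_1)$, we have\footnote{This is the risk in
the right-hand side of equation~(4) of \citet{cyffers} and in their proofs.
Their text writes the sign of the margin as $(-1)^Y$, which we read as a
misprint for $2Y-1$. Example~\ref{ex:counter} is a counterexample with either
sign: with $(-1)^Y$, its three values are $10.1$, $17.4$ and $16.9$.}
\begin{equation}\label{eq:margin}
  \PR(\theta)=\E[\Phi(M_\theta)],\qquad
  M_\theta=Y\,U_1^T\theta-(1-Y)\big(U_0^T\theta+\theta^T\Pi\theta\big).
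\end{equation}
The \emph{margin} $M_\theta$ involves $\Pi$ only through its quadratic form.
We therefore replace $\Pi$ by $(\Pi+\Pi^T)/2$ and take it symmetric from now
on. We require only that the expectation in \eqref{eq:margin} exist in
$(-\infty,+\infty]$, which is automatic when $\Phi\geq0$.

For the quadratic loss, $U_0$ and $U_1$ are taken to have finite second
moments, as in the original proof. We then write $\mu_0=\E[U_0]$ and
\[
  A=\rho\,\E[U_1U_1^T]+(1-\rho)\Cov(U_0),\qquad
  r(\theta)=1+\mu_0^T\theta+\theta^T\Pi\theta .
\]
The matrix $A$ is positive semidefinite, which we denote by $A\succeq0$. The
number $r(\theta)$ is the mean of the residual $1-M_\theta$ over class $0$.

\section{Convexity from a Concave Margin}

We first show that Assumptions~\ref{as:shift} and~\ref{as:psd} do not make the
quadratic risk convex.

\begin{example}[Two Gaussian Classes]\label{ex:counter}
Let $d=1$, $\rho=1/2$, $\Pi=1$, $U_1\sim\mathcal N(1,1/10)$ and
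$U_0\sim\mathcal N(-4,1/10)$. With the quadratic loss,
\[
  \PR(\theta)=\tfrac1{10}\theta^2+\tfrac12(1-\theta)^2
              +\tfrac12(1-4\theta+\theta^2)^2 .
\]
Thus $\PR(1)=2.1$, $\PR(2)=5.4$ and $\PR(3)=4.9$. The middle value is the
largest, so $\PR$ is not convex, nor even quasiconvex.
\end{example}

This example satisfies all the hypotheses of Theorem~2(a) of \citet{cyffers}.
At $\theta=2$, the mean margin of class $0$ reaches its maximum, equal to $4$.
The quadratic loss penalizes margins above $1$, and so turns this peak of the
margin into a bump in the risk. The following theorem shows that monotone
losses are free of this effect, and determines exactly how much of it the
quadratic loss tolerates.

\begin{theorem}[Convexity of the Margin Risk]\label{thm:main}
Let Assumptions~\ref{as:shift} and~\ref{as:psd} hold.
\begin{enumerate}[label=(\alph*)]
\item For the quadratic loss, $\PR$ is convex if and only if
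\begin{equation}\label{eq:criterion}
  A+2(1-\rho)\,r(\theta)\,\Pi\succeq0\qquad\text{for all }\theta\in\R^d .
\end{equation}
\item For every convex non-increasing $\Phi$, $\PR$ is convex.
\end{enumerate}
\end{theorem}

\begin{proof}
Fix $\theta,h\in\R^d$ and put $q=h^T\Pi h\geq0$. Expanding \eqref{eq:margin}
gives
\begin{equation}\label{eq:line}
  M_{\theta+th}=M_\theta+tL-t^2(1-Y)q,\qquad
  L=Y\,U_1^Th-(1-Y)(U_0+2\Pi\theta)^Th .
\end{equation}

For (b), let $t\in[0,1]$. By \eqref{eq:line}, $M_{\theta+th}$ exceeds
$(1-t)M_\theta+tM_{\theta+h}$ by $t(1-t)(1-Y)q\geq0$. Monotonicity and then
convexity of $\Phi$ give
\[
  \Phi(M_{\theta+th})\leq\Phi\big((1-t)M_\theta+tM_{\theta+h}\big)
  \leq(1-t)\Phi(M_\theta)+t\,\Phi(M_{\theta+h}),
\]
and we take expectations.

For (a), $\PR$ is a polynomial. It is convex if and only if the coefficient of
$t^2$ in $\E[(1-M_{\theta+th})^2]$, which is half the second derivative at
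$t=0$, is nonnegative for all $\theta$ and $h$. By \eqref{eq:line}, this
coefficient is
\begin{equation}\label{eq:coef}
  \E[L^2]+2(1-\rho)\,r(\theta)\,q
  =h^T\big(A+2(1-\rho)r(\theta)\Pi\big)h+(1-\rho)\big(\nabla r(\theta)^Th\big)^2,
\end{equation}
where we used that on class $0$, $L$ has mean $-\nabla r(\theta)^Th$ and
variance $h^T\Cov(U_0)h$. Hence \eqref{eq:criterion} implies convexity.
Conversely, suppose the first term on the right of \eqref{eq:coef} is negative
for some $\theta$ and $h$. Then $q>0$, since $A\succeq0$, so $r$ has a
minimizer on the line $\theta+\R h$. Moving $\theta$ to that point keeps the
first term negative and makes the second vanish. Thus $\PR$ is not convex.
\end{proof}

Part (b) is the published statement, unchanged. Part (a) is an equivalence, so
its condition cannot be weakened.

\begin{remark}[Shifts of Both Classes]
Suppose that class $1$ also moves, to $U_1-\Pi_1\theta$ with $\Pi_1\succeq0$.
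The coefficient of $t^2$ in \eqref{eq:line} becomes
$-(1-Y)q-Y\,h^T\Pi_1h$. The proof of (b) uses only that this coefficient is
nonpositive, so it also gives Remark~2 of \citet{cyffers} for convex
non-increasing losses.
\end{remark}

\section{Role of Shift Strength and Monotonicity}

Condition \eqref{eq:criterion} is hardest to meet where $r$ is smallest.
Minimizing $r$ therefore reduces it to a single matrix inequality (see
Appendix~\ref{app:explicit}).

\begin{corollary}[Explicit Criterion for the Quadratic Loss]\label{cor:explicit}
In Theorem~\ref{thm:main}(a), let $\rho<1$ and $\Pi\neq0$. Then $\PR$ is
convex if and only if $\mu_0=\Pi w$ for some $w\in\R^d$ and
\[
  A+2(1-\rho)\big(1-\tfrac14w^T\Pi w\big)\Pi\succeq0 .
\]
In particular, for $\Pi=\gamma I$ with $\gamma>0$, $\PR$ is convex if and only
if
\begin{equation}\label{eq:threshold}
  \gamma\geq\frac{\|\mu_0\|^2}{4}-\frac{\lambda_{\min}(A)}{2(1-\rho)} .
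\end{equation}
\end{corollary}

Inequality \eqref{eq:threshold} bounds the strength of the shift from below.
For isotropic shifts, the message of \citet{cyffers} that strong performative
effects are compatible with convexity therefore stands, and the failures come
from weak nonzero shifts.

The criterion also explains why their Figure~1 shows convex profiles for
$\Pi\succeq0$: there $\mu_0=0$, so $r\geq1$ and \eqref{eq:criterion} holds. By
contrast, the parameters listed for their seven-dimensional experiment are
$\Pi=\operatorname{diag}(0.1,3,0,0,0,0,0)$ and $\mu_0=(1,2,0.5,0.5,0,0,0)$.
This mean lies outside the range of $\Pi$, so the corresponding quadratic risk
is not convex on $\R^7$.

One may ask whether some other non-monotone loss could take the place of the
quadratic loss in the original statement. The next result rules this out (see
Appendix~\ref{app:monotone}).

\begin{theorem}[Necessity of Monotonicity]\label{thm:monotone}
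Fix $\rho<1$, a nonzero symmetric $\Pi\succeq0$ and a convex $\Phi:\R\to\R$.
If the risk \eqref{eq:margin} is convex for all deterministic $U_0$ and $U_1$,
then $\Phi$ is non-increasing.
\end{theorem}

\section{Conclusion}

A positive semidefinite linear shift makes every margin concave in the
parameter. A convex non-increasing loss turns this directly into convexity of
the risk, and no other convex loss does so for all data.

For the quadratic loss, the same expansion shows that a negative mean residual
in the shifted class removes curvature. The risk is convex exactly when the
matrix $A$ makes up for it. Results that invoke Theorem~2(a) of
\citet{cyffers} should therefore include condition \eqref{eq:criterion} among
their hypotheses.

\begin{thebibliography}{9}

\bibitem[Cyffers et~al.(2024)]{cyffers}
E.~Cyffers, M.~S. Pydi, J.~Atif, and O.~Capp\'e.
Optimal classification under performative distribution shift.
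In \emph{Advances in Neural Information Processing Systems 37}, 2024.
arXiv:2411.02023.

\bibitem[Dong et~al.(2018)]{dong}
J.~Dong, A.~Roth, Z.~Schutzman, B.~Waggoner, and Z.~S. Wu.
Strategic classification from revealed preferences.
In \emph{ACM Conference on Economics and Computation}, 2018.
arXiv:1710.07887.

\bibitem[Kehrenberg et~al.(2026)]{survey}
T.~Kehrenberg, J.~Sanguino, J.~A. Lozano, and N.~Quadrianto.
Dissecting performative prediction: A comprehensive survey.
arXiv:2602.10176, 2026.

\bibitem[Miller et~al.(2021)]{miller}
J.~Miller, J.~C. Perdomo, and T.~Zrnic.
Outside the echo chamber: Optimizing the performative risk.
In \emph{International Conference on Machine Learning}, 2021.
arXiv:2102.08570.

\bibitem[Perdomo et~al.(2020)]{perdomo}
J.~C. Perdomo, T.~Zrnic, C.~Mendler-D\"unner, and M.~Hardt.
Performative prediction.
In \emph{International Conference on Machine Learning}, 2020.

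\bibitem[Rockafellar(1970)]{rockafellar}
R.~T. Rockafellar.
\emph{Convex Analysis}. Princeton University Press, 1970.

\bibitem[Xia et~al.(2014)]{xia}
Y.~Xia, R.-L. Sheu, S.-C. Fang, and W.~Xing.
Double well potential function and its optimization in the $n$-dimensional
real space -- Part II.
arXiv:1404.1963, 2014.

\end{thebibliography}

\appendix
\section{Supplementary Material}

\subsection{Proof of Corollary~\ref{cor:explicit}}\label{app:explicit}

\begin{proof}
If $\mu_0$ is not in the range of the symmetric matrix $\Pi$, some
$k\in\ker\Pi$ has $\mu_0^Tk\neq0$. Then $r(sk)=1+s\,\mu_0^Tk$ is unbounded
below in $s\in\R$. Since $\rho<1$ and $\Pi$ has a positive eigenvalue,
\eqref{eq:criterion} fails.

If $\mu_0=\Pi w$, then
\[
  r(\theta)=1-\tfrac14w^T\Pi w+(\theta+w/2)^T\Pi(\theta+w/2)
\]
has minimum $1-\tfrac14w^T\Pi w$. As $\Pi\succeq0$, \eqref{eq:criterion} holds
for all $\theta$ if and only if it holds at this minimum. For $\Pi=\gamma I$
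we have $w=\mu_0/\gamma$, and the condition reads
$A+2(1-\rho)(\gamma-\|\mu_0\|^2/4)I\succeq0$, which is \eqref{eq:threshold}.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:monotone}}\label{app:monotone}

\begin{proof}
Choose $h$ with $h^T\Pi h=1$. For $a>0$, take $U_1=0$ and $U_0=-2a\Pi h$, so
that
\[
  \PR(th)=\rho\,\Phi(0)+(1-\rho)\,\Phi(2at-t^2).
\]
Convexity at the points $t=0,a,2a$ gives $\Phi(a^2)\leq\Phi(0)$. Hence $\Phi$
is bounded above on $[0,\infty)$. If we had $\Phi(x)<\Phi(y)$ for some $x<y$,
convexity of $\Phi$ would give
\[
  \Phi(z)\geq\Phi(y)+(z-y)\,\frac{\Phi(y)-\Phi(x)}{y-x}
  \qquad\text{for all }z>y .
\]
The right-hand side tends to infinity with $z$, a contradiction.
\end{proof}

\end{document}
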